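# SHARP RATE BOUNDS FOR THE CONTROLLED SWEEPING PROCESS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately one controlled sweeping set can carry $m$ initial states in the unit ball of $\mathbb R^d\subset\mathbb R^n$ to targets in that ball when the control has Lipschitz constant $L$. The targets are assumed to be a nonexpansive image of the initial states, as dissipativity requires. Moving convex bodies achieve the error $O(L^{-4})$ if $n\ge 3d+2$. One moving half-space achieves $O(L^{-4/3})$ if $n\ge d+m+1$, with a constant depending on the initial states. An explicit example with 54 states in $\mathbb R^3$ shows that neither exponent can be improved in any ambient dimension. For this example and $n\ge58$, a half-space needs the cube of the rate that suffices for a convex body, and a quadratic Mayer problem has no optimal control once the rate bound is removed.

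**Keywords.** sweeping process, optimal control, rate constraints, lower bounds, nonexpansive mappings, distance geometry.

**AMS (MOS) subject classification:** 49J21, 49J53, 34A60, 52C25, 93B05

# 1 Introduction and Problem Formulation

In Moreau's sweeping process [12], a moving closed convex set $C(t)\subset\mathbb R^n$ pushes a point along its inward normals:

$$-\dot z_x(t)\in N\big(z_x(t);C(t)\big)\ \text{ a.e. } t\in[0,1],\qquad z_x(0)=x\in C(0).\tag{1.1}$$

Here $N$ is the normal cone of convex analysis, and solutions are absolutely continuous. Colombo, Henrion, Hoang, and Mordukhovich [5] proposed treating $C(\cdot)$ as a control. They proved the existence of optimal controls in a class of uniformly Lipschitzian convex bodies [5, Proposition 3.2 and Theorem 3.3]. Their optimality conditions concern one moving half-space

$$C(t)=\{z\in\mathbb R^n\mid \langle u(t),z\rangle\le b(t)\},\qquad \|u(t)\|=1,\tag{1.2}$$

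with uniformly Lipschitzian $u$ and $b$. Later work [6, 10] covers polyhedra, dispenses with uniform Lipschitz bounds, and admits costs depending on control velocities.

This paper asks what is lost by the two restrictions in [5], namely bounding the rate of the control and confining it to half-spaces. For a single initial state and a prescribed endpoint nothing is lost, because a translated half-space reaches the endpoint at a finite rate. We therefore let the *same* control act on finitely many initial states.

An *ensemble* $(K,f)$ consists of a set $K$ of $m\ge2$ points in the unit ball of $\mathbb R^d\subset\mathbb R^n$ and a nonexpansive mapping $f$ from $K$ to that ball. Distances between solutions of (1.1) cannot increase, so only nonexpansive targets can be approximated arbitrarily well. The *error* of a control with $K\subset C(0)$ is

$$\varepsilon:=\max_{x\in K}\|z_x(1)-f(x)\|.$$

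For $L\ge1$ consider two classes of controls.

- $\mathcal C_L$ consists of the compact convex moving sets that are $L$-Lipschitzian in the Hausdorff distance and contain a ball of radius one at each time.
- $\mathcal H_L$ consists of the half-spaces (1.2) with $L$-Lipschitzian $u$ and $b$.

The signed distance function of a member of $\mathcal C_L$ is a feasible control in the sense of [5, Section 3], for a suitable choice of the remaining constants there. Denote by $E_{\mathcal C}(L)$ and $E_{\mathcal H}(L)$ the infimal errors in the two classes. We prove that every ensemble satisfies

$$E_{\mathcal C}(L)\le M L^{-4}\ \text{ if } n\ge3d+2,\qquad E_{\mathcal H}(L)\le M_K L^{-4/3}\ \text{ if } n\ge d+m+1,\tag{1.3}$$

where $M$ is absolute and $M_K$ depends only on $K$. Our main result is an ensemble with $d=3$ and $m=54$ for which

$$E_{\mathcal C}(L)\ge c_0L^{-4},\qquad E_{\mathcal H}(L)\ge c_0L^{-4/3}\qquad\text{for all } n\ge3,\tag{1.4}$$

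with an absolute constant $c_0>0$. The first lower bound uses only the lengths of the trajectories, so it applies to arbitrary moving convex sets, including the polyhedra of [6, 10]. The second uses only the total turning of $u$.

The closest earlier results that we know come from other fields. Alexander [1] showed that a contraction of a finite set can be made continuous in twice the dimension; see also [3]. Belk and Connelly [2] and Cheng, Tan, and Zheng [4] proved this dimension necessary by means of a simplex with flaps. We borrow both Alexander's rotation and the idea of flaps. A continuous contraction, however, need not satisfy the one-sided condition in (1.1). Dumitrescu and Jiang [8] studied the cost of gathering planar points with a sweeping line. Goujon [9] and Murari, Furuya, and Schönlieb [13] proved that norm-constrained neural networks, whose nonlinearities are projections or folds, are dense among nonexpansive mappings. The number of layers of such networks is studied in [7]. We know of no earlier estimates of the form (1.3) or (1.4) for the rate of a sweeping set.

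Section 2 collects the geometric tools. The two estimates in (1.3) are proved in Sections 3 and 4. Section 5 constructs the extremal ensemble, and Section 6 establishes the lower bounds. Section 7 draws the consequences for optimal control.

# 2 Tools of Distance Geometry

We write $I\!B$ for the closed unit ball. The letter $M$ denotes a positive constant that may change from line to line. It is absolute except in Section 4. For a scalar or vector function $F$ on a finite set and a coefficient vector $c$, put $F[c]:=\sum_x c_xF(x)$.

Given arcs $z_x$, define $w_{xy}:=\langle\dot z_x,z_y-z_x\rangle$. If the arcs solve (1.1), then $z_y(t)\in C(t)$, and so

$$w_{xy}\ge0,\qquad \frac{d}{dt}\|z_x-z_y\|^2=-2(w_{xy}+w_{yx})\quad\text{a.e.}\tag{2.1}$$

Conversely, a *guarded motion* consists of Lipschitzian arcs $z_x$, $x\in K$, and a Lipschitzian arc $o$, called the guard, such that

$$w_{xy}\ge0,\qquad \langle\dot z_x,o-z_x\rangle\ge\|\dot z_x\|\quad\text{a.e., for all } x,y\in K.\tag{2.2}$$

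Its *cost* is the length of its time interval times the largest Lipschitz constant of these arcs. By (2.2), the arcs $z_x$ are swept by

$$C(t):=\operatorname{co}\big(\{z_x(t)\mid x\in K\}\cup(o(t)+I\!B)\big).$$

After rescaling time, a guarded motion of cost at most $L$ thus gives a control in $\mathcal C_L$. Two consecutive guarded motions can be joined by moving the guard while the points rest. After normalizing speeds, the total cost is at most the sum of the two costs and the displacement of the guard.

For a symmetric $m\times m$ matrix $\Delta$ with zero diagonal, put

$$Q_\Delta(c):=-\frac12\sum_{x,y}c_xc_y\Delta_{xy}\quad\text{whenever }\sum_xc_x=0.$$

The matrix $\Delta_F:=(\|F(x)-F(y)\|^2)$ satisfies

$$Q_{\Delta_F}(c)=\|F[c]\|^2.\tag{2.3}$$

Schoenberg's theorem [14] states that $\Delta=\Delta_F$ for some $F$ with values in $\mathbb R^{m-1}$ if and only if $Q_\Delta\ge0$.

Both upper bounds pass through the following configuration.

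**Proposition 2.1 (intermediate configuration).** *Let $(K,f)$ be an ensemble and let $0<\eta\le1/2$. There are mappings $W_\pm\colon K\to\mathbb R^{2d+1}$, bounded in norm by $1/\eta$ and differing by a nonzero constant vector, such that*

$$\max\Big\{\|f(x)-f(y)\|^2,\tfrac14\|x-y\|^2\Big\}\le\|W_\pm(x)-W_\pm(y)\|^2\le(1+25\eta^4)\|x-y\|^2,\tag{2.4}$$

$$\|W_+(x)\|^2-\|x\|^2=\|W_-(x)\|^2-\|f(x)\|^2=:g(x),\tag{2.5}$$

*and $g$ is $M\eta^2$-Lipschitzian.*

**Proof.** The function $q(x):=\|x\|^2-\|f(x)\|^2$ is $4$-Lipschitzian, and $|q|\le1$. Define

$$W_\pm:=\frac1{\sqrt2}\Big((1-\eta^2q)x,\ (1+\eta^2q)f,\ \eta q\pm\frac1{2\eta}\Big).$$

Let primes indicate values at a second point. We have

$$2\langle x-x',qx-q'x'\rangle=(q+q')\|x-x'\|^2+(q-q')(\|x\|^2-\|x'\|^2),$$

and likewise with $f$ in place of $x$. When the squared distance is expanded, the terms $\eta^2(q-q')^2$ therefore cancel, leaving

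$$\begin{aligned}2\|W_\pm-W_\pm'\|^2={}&\big(1-\eta^2(q+q')\big)\|x-x'\|^2+\big(1+\eta^2(q+q')\big)\|f-f'\|^2\\&+\eta^4\big(\|qx-q'x'\|^2+\|qf-q'f'\|^2\big).\end{aligned}$$

The first two coefficients are at least $1/2$ and sum to $2$, while $qx$ and $qf$ are $5$-Lipschitzian. This proves (2.4). Expanding the squared norms gives (2.5) with

$$g=\frac1{8\eta^2}-\frac{\eta^2q^2}{2}+\frac{\eta^4q^2}{2}\big(\|x\|^2+\|f\|^2\big),$$

from which the remaining assertions follow. △

# 3 Steering by Lipschitzian Convex Bodies

Alexander's rotation [1] between two orthogonal subspaces turns out to satisfy (2.1) when the squared norms of the two configurations differ by a constant. One extra coordinate enforces this property, and the next proposition estimates the resulting cost.

**Proposition 3.1 (transfer between orthogonal subspaces).** *Let $X,Y\subset\mathbb R^n$ be nonzero orthogonal subspaces, let $e$ be a unit vector orthogonal to both, and let $R\ge2$. Suppose that $F\colon K\to X$ and $G\colon K\to Y$ are bounded in norm by $R$, that $\operatorname{diam}F(K)\le2$, and that $\omega:=\|F\|^2-\|G\|^2$ satisfies*

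$$\|G(x)-G(y)\|^2+R^{-2}|\omega(x)-\omega(y)|^2\le\|F(x)-F(y)\|^2.\tag{3.1}$$

*Put $\mu:=\sqrt{1-R^{-4}}$. Then a guarded motion of cost at most $MR$, with guard in $MR\,I\!B$, carries $F$ to $\mu G$.*

**Proof.** Set $h:=\sqrt{2R^2+\omega}\in[R,\sqrt3R]$ and $H:=G+he$. Then $\|H\|^2=\|F\|^2+2R^2$. Moreover, (3.1) gives $\|H(x)-H(y)\|\le\|F(x)-F(y)\|$. Consider

$$z_x(\theta):=\cos\theta\,F(x)+\sin\theta\,H(x),\qquad0\le\theta\le\arccos R^{-2}.$$

These arcs have speed at most $2R$. Since $\|H\|^2-\|F\|^2$ is constant, polarization yields

$$w_{xy}=\tfrac12\sin\theta\cos\theta\,\big(\|F(x)-F(y)\|^2-\|H(x)-H(y)\|^2\big)\ge0.$$

Choose $x_0\in K$ and a unit vector $\xi\in X$ with $\langle\xi,F(x_0)\rangle=\|F(x_0)\|$. Then $\langle\xi,F\rangle-\|F\|\ge-4$ on $K$. The constant guard $o:=8Re-\xi$ satisfies

$$\langle\dot z_x,o-z_x\rangle-\|\dot z_x\|\ge-4+(8R^2-2R^2-2R)\cos\theta\ge0.$$

This motion ends at $\mu G(x)+v_x$, where $v_x:=R^{-2}F(x)+\mu h(x)e$. Observe that $v_x\perp Y$, that $0<\|v_x\|\le2R$, and that $\langle v_x,e\rangle\ge\|v_x\|/2$. Move the guard to $-2e$ and continue with

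$$z_x=\mu G(x)+\min\{r,\|v_x\|\}\frac{v_x}{\|v_x\|},$$

where $r$ decreases from $2R$ to $0$ at unit speed. A moving point has velocity $-v_x/\|v_x\|$, and its component orthogonal to $Y$ has the largest possible norm $r$. Both inequalities in (2.2) follow. △

**Theorem 3.2 (upper bound for convex bodies).** *If $n\ge3d+2$, then every ensemble satisfies $E_{\mathcal C}(L)\le ML^{-4}$ for all $L\ge1$.*

**Proof.** Let $X=\mathbb R^d$, and regard $W_\pm$ as taking values in an orthogonal subspace $Y$ of dimension $2d+1$. Take $\eta$ below a small absolute constant and put

$$R:=1/\eta,\qquad\kappa:=\sqrt{1-26\eta^4},\qquad\mu:=\sqrt{1-\eta^4}.$$

Consider the pairs

$$(F,G)=(x,\ \kappa W_+)\qquad\text{and}\qquad(F,G)=(\mu\kappa W_-,\ \mu\kappa^2f).$$

For each of them, (2.4) gives $\operatorname{diam}F(K)\le2$ and

$$\|F(x)-F(y)\|^2-\|G(x)-G(y)\|^2\ge\eta^4\|x-y\|^2.$$

By (2.5), the function $\omega$ is $M\eta^2$-Lipschitzian. The second term in (3.1) is thus at most $M\eta^6\|x-y\|^2$, and (3.1) holds.

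Proposition 3.1 applied to the first pair carries $x$ to $\mu\kappa W_+=a+\mu\kappa W_-$, where $a\in Y$ is constant and $0<\|a\|\le2R$. Apply it next to the second pair, with $X$ and $Y$ interchanged and the origin shifted to $a$. This leads to $a+\mu^2\kappa^2f$. Finally, translate all the points by $-a$. Since $a\perp X$, this translation satisfies (2.2) with the guard $-a/\|a\|$.

The total cost is at most $M/\eta$, and the error is at most $1-\mu^2\kappa^2\le27\eta^4$. For large $L$ choose $\eta=M/L$. For bounded $L$ use a stationary set, whose error is at most $2$. △

# 4 Steering by One Half-Space

A *fold* of $\mathbb R^{n-1}$ is a mapping $x\mapsto x-2(\langle a,x\rangle-r)_+a$ with $\|a\|=1$. It is nonexpansive, and its *crease* is the hyperplane $\langle a,x\rangle=r$. The rotating half-space of [5, Example 7.9] suggests how to perform folds exactly.

**Proposition 4.1 (realization of folds).** *A composition of $k\ge1$ folds of $\mathbb R^{n-1}$ whose creases meet $R\,I\!B$, $R\ge1$, is the endpoint mapping on $\mathbb R^{n-1}\times\{0\}$ of a control in $\mathcal H_{\pi Rk}$.*

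**Proof.** For one fold take $e=\pm e_n$ and

$$u=\sin\theta\,a-\cos\theta\,e,\qquad b=r\sin\theta,\qquad0\le\theta\le\pi.$$

With $\rho:=(\langle a,x\rangle-r)_+$, the arc

$$z_x=x-\rho a+\rho(\cos\theta\,a+\sin\theta\,e)$$

has velocity $-\rho u$. It stays in the half-space, and it lies on the boundary if $\rho>0$. Hence it solves the sweeping inclusion, and it ends at the folded point. The control runs from $(-e,0)$ to $(e,0)$. Alternating the sign of $e$ joins successive controls continuously, and it remains to rescale time. △

**Proposition 4.2 (one round of folds).** *Let $n\ge m$, and let $z_1,\dots,z_m\in2I\!B\subset\mathbb R^{n-1}$ have squared-distance matrix $\Delta$. Let $D$ be symmetric with nonnegative entries and zero diagonal, and suppose that*

$$\|c\|\,\|Dc\|\le2Q_\Delta(c)\quad\text{whenever }\sum_ic_i=0.\tag{4.1}$$

*Then at most $m$ folds, with creases meeting $2I\!B$, produce a configuration in $2I\!B$ with matrix $\Delta-D$.*

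**Proof.** For $k=0,\dots,m$ put

$$\Delta^k_{ij}:=\Delta_{ij}-\tfrac12(\mathbf 1_{i\le k}+\mathbf 1_{j\le k})D_{ij}.$$

By (4.1),

$$Q_{\Delta^k}(c)=Q_\Delta(c)+\tfrac12\sum_{i\le k}c_i(Dc)_i\ge0.$$

Thus $\Delta^k$ can be realized in $\mathbb R^{n-1}$. It differs from $\Delta^{k-1}$ only in row and column $k$. Congruences between subsets of a Euclidean space extend to isometries, so a realization of $\Delta^{k-1}$ becomes one of $\Delta^k$ when $z_k$ is replaced by a suitable point $z_k'$.

Suppose that $z_k'\ne z_k$. Every other point is at least as close to $z_k'$ as to $z_k$. A fold along their bisector therefore performs the replacement. Its crease separates $z_k$ from the other points and hence meets $2I\!B$. The two folds with this crease give congruent configurations. We choose one that fixes the origin, and it maps $2I\!B$ into itself. △

**Theorem 4.3 (upper bound for a half-space).** *If $n\ge d+m+1$, then $E_{\mathcal H}(L)\le M_KL^{-4/3}$ for all $L\ge1$. The constant depends only on $m$ and on the smallest distance between points of $K$.*

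**Proof.** Constants in this proof may depend on these two quantities. Let $A:=\max_{x\ne y}\|x-y\|^{-2}$. Let $J$ be the matrix with zero diagonal and all other entries equal to one, so that $Q_J(c)=\|c\|^2/2$. For small $\eta$ put

$$\kappa:=\sqrt{1-26\eta^4},\qquad\rho:=\sqrt{1-A\eta^4}.$$

Using an orthonormal basis $(e_x)$ of $\mathbb R^m$, define points of $\mathbb R^{d+m}\subset\mathbb R^{n-1}$ by

$$x^*:=\big(\sqrt{1-A\eta^8}\,x,\ \eta^4e_x/\sqrt2\big),\qquad f^*(x):=\big(\rho\kappa f(x),\ \eta^4e_x/\sqrt2\big).$$

They lie within $M\eta^4$ of $x$ and $f(x)$, respectively. We shall map each $x^*$ to $f^*(x)$ by a common sequence of at most $M\eta^{-3}$ folds with creases meeting $18I\!B$. Since folds are nonexpansive, this sequence has error at most $M\eta^4$ on $K$. Proposition 4.1 then proves the theorem for large $L$, and a stationary control covers bounded $L$.

*Step 1: the initial and final phases.* The matrix $(1-A\tau)\Delta_{\rm id}+\tau J$ is entrywise nonincreasing as $\tau$ increases from $\eta^8$ to $\eta^4$. Its quadratic form is at least $\tau\|c\|^2/2$. Hence (4.1) allows us to change $\tau$ by a small fixed fraction in each round, and $M\log(1/\eta)$ rounds lead from the points $x^*$ to the matrix $\rho^2\Delta_{\rm id}+\eta^4J$. In the same way, $M\log(1/\eta)$ rounds lead from $\rho^2\kappa^2\Delta_f+\eta^4J$ to $\rho^2\kappa^2\Delta_f+\eta^8J=\Delta_{f^*}$.

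*Step 2: the main phase.* To join these two phases, we pass from $\Delta_F+\eta^4J$ to $\Delta_G+\eta^4J$ for

$$(F,G)=(\rho x,\ \rho\kappa W_+)\qquad\text{and then}\qquad(F,G)=(\rho\kappa W_-,\ \rho\kappa f).$$

By Proposition 2.1, the matrix $D_0:=\Delta_F-\Delta_G$ has bounded nonnegative entries, and $\omega=\|F\|^2-\|G\|^2$ has oscillation at most $M\eta^2$. For zero-sum $c$ we have

$$(D_0c)_x=\omega[c]-2\langle F(x),F[c]\rangle+2\langle G(x),G[c]\rangle.$$

Consequently,

$$\|D_0c\|\le M\min\Big\{\|c\|,\ \eta^2\|c\|+\eta^{-1}\big(\|F[c]\|+\|G[c]\|\big)\Big\}.\tag{4.2}$$

Follow the matrices $\Delta=\cos^2\theta\,\Delta_F+\sin^2\theta\,\Delta_G+\eta^4J$ through $k$ equal steps in $\theta\in[0,\pi/2]$. The step starting at $\theta$ subtracts $D=hD_0$, where

$$0\le h\le M\big(k^{-1}\sin\theta\cos\theta+k^{-2}\big).$$

By (2.3), each of $\cos\theta\|F[c]\|$, $\sin\theta\|G[c]\|$, and $\eta^2\|c\|/\sqrt2$ is at most $Q_\Delta(c)^{1/2}$. Thus (4.2) gives

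$$\|c\|\,\|Dc\|\le M\Big(\frac1{k\eta^2}+\frac1{k\eta^3}+\frac1{k^2\eta^4}\Big)Q_\Delta(c).$$

Condition (4.1) therefore holds with $k$ of order $\eta^{-3}$.

*Step 3: final positioning.* We now have a configuration in $2I\!B$ congruent to $f^*$. Reflect it successively in the bisector of each misplaced point and its target. Each reflection fixes the points already matched, so at most $m$ reflections are needed. All the configurations stay in $6I\!B$.

On $6I\!B$, the reflection in $\langle a,x\rangle=r$, $|r|\le6$, is the composition of the reflections in the parallel hyperplanes at levels $6$, $18$, and $12+r$. Each of these has all the current points on one side and so acts as a fold. This completes the construction. △

# 5 An Almost Rigid Ensemble

Let $v$ range over the vertices $\pm e_1,\pm e_2,\pm e_3$ of the octahedron and $\sigma$ over the vertices $\{\pm1\}^3$ of the cube. Let $\Gamma\subset\mathbb R^3\times\mathbb R^3$ consist of the $6+24+24$ pairs

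$$(v,0),\qquad(v,\sigma),\qquad(2v,\sigma),\qquad\text{where }\langle v,\sigma\rangle=1.$$

Every $\gamma=(p,\nu)\in\Gamma$ lies in the subdifferential graph of the convex function $\max\{1,\|p\|_1\}$. Following Minty's correspondence [11], put

$$x_\gamma:=p+\nu,\qquad f(x_\gamma):=p-\nu.\tag{5.1}$$

Monotonicity of the subdifferential shows that the points $x_\gamma$ are distinct and that

$$\|x_\gamma-x_{\gamma'}\|^2-\|f(x_\gamma)-f(x_{\gamma'})\|^2=4\langle p-p',\nu-\nu'\rangle\ge0.\tag{5.2}$$

Dividing (5.1) by $4$ gives an ensemble in the unit ball, which we call the *octahedral ensemble*. In Sections 5 and 6 we omit this scaling, which affects only constants. We also write $z_\gamma$ for $z_{x_\gamma}$.

Call two elements of $\Gamma$ *tied* if (5.2) vanishes. Let $T(\gamma)$ be the set of elements tied to $\gamma$, including $\gamma$ itself. A *clique* is a set of pairwise tied elements. The following sets are cliques:

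**(i)** all elements with a given $p$;

**(ii)** all elements with a given $\nu$;

**(iii)** $\{(v,0),(v,\sigma)\mid\langle v,\sigma\rangle=1\}$ for a given $\sigma$;

**(iv)** $\{(v,\sigma),(2v,\sigma)\mid\langle v,\sigma\rangle=1\}$ for a given $v$.

A *relation* is a vector $c\in\mathbb R^\Gamma$ such that $\psi[c]=0$ for all affine functions $\psi$ of $(p,\nu)$. It is *local* if its support is a clique. It is *strong* if it also annihilates $\|p\|_1$ and $\|\nu\|_\infty$. Thus the strong relations form the orthogonal complement of

$$\mathcal A:=\operatorname{span}\{1,p_1,p_2,p_3,\nu_1,\nu_2,\nu_3,\|p\|_1,\|\nu\|_\infty\}\subset\mathbb R^\Gamma.$$

**Proposition 5.1 (generation of strong relations).** *Every strong relation is a linear combination of local relations.*

**Proof.** By duality, it suffices to show that a function $\psi$ that is affine on each clique belongs to $\mathcal A$. By (ii), after subtracting an affine function of $p$ we have $\psi(v,0)=0$. By (iii), the value $\psi(v,\sigma)=g(\sigma)$ is then independent of $v$.

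By (i), the function $g$ is affine on each square face of the cube. The coefficients of its multilinear expansion therefore satisfy $g_{ij}\pm g_{123}=0$, and so $g(\sigma)=g_0+\langle l,\sigma\rangle$. After subtracting $g_0\|\nu\|_\infty+\langle l,\nu\rangle$, the function $\psi$ vanishes wherever $\|p\|_1=1$.

Now $\psi(2v,\sigma)$ is independent of $\sigma$ by (iv) and independent of $v$ by (ii). The incidence graph of the pairs $(v,\sigma)$ is connected, so $\psi$ is a multiple of $\|p\|_1-1$. △

The next proof takes a square root twice. The same mechanism underlies Sturm's error bounds for linear matrix inequalities [15].

**Proposition 5.2 (two scales of rigidity).** *Let $n\ge3$, and let the arcs $z_\gamma$ solve* (1.1) *with error at most $\eta^4$, where $0<\eta\le1$. Then*

$$\int_0^1w_{\gamma\delta}\,dt\le M\eta^4\quad\text{whenever }\delta\in T(\gamma).\tag{5.3}$$

*Furthermore, at every time,*

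$$\|z[c]\|\le M\eta^2\|c\|\ \text{ for strong relations},\qquad\|z[c]\|\le M\eta\|c\|\ \text{ for all relations}.\tag{5.4}$$

**Proof.** The squared distance of a tied pair is nonincreasing by (2.1), and its total decrease is at most $M\eta^4$. This gives (5.3). For a local relation we have $z[c]=0$ initially, and so (2.3) yields $\|z[c]\|^2\le M\eta^4\|c\|^2$ at all times. The first estimate in (5.4) now follows from Proposition 5.1.

Fix a time and project each coordinate of $\gamma\mapsto z_\gamma$ orthogonally onto $\mathcal A$. By the estimate just proved,

$$z_{(p,\nu)}=a_0+Pp+V\nu+\|p\|_1a_1+\|\nu\|_\infty a_2+O(\eta^2).\tag{5.5}$$

The linear mappings $P,V$ and the vectors $a_1,a_2$ are bounded by an absolute constant, because the diameter of the configuration is.

Write $\approx$ for equality up to $O(\eta^2)$. The tied pair $(\pm e_k,0)$ gives $\|Pe_k\|^2\approx1$. A tied pair $(v,\sigma),(v,\sigma')$, with $\sigma$ and $\sigma'$ differing only in coordinate $k$, gives $\|Ve_k\|^2\approx1$. The tied pairs $(v,\sigma),(2v,\sigma)$ and $(v,0),(v,\sigma)$ give

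$$\|Pv+a_1\|^2\approx1,\qquad\|V\sigma+a_2\|^2\approx3.$$

Averaging over $v$ and over $\sigma$, respectively, we obtain $\|a_1\|^2\approx0$ and $\|a_2\|^2\approx0$. Hence $a_1,a_2=O(\eta)$, and (5.5) proves the second estimate in (5.4). △

We now single out four elements, recording $\sigma$ by its signs:

$$\alpha:=(e_3,{+}{+}{+}),\quad\alpha':=(-e_3,{+}{+}{-}),\quad\beta:=(-e_1,0),\quad\beta':=(-e_2,{+}{-}{+}).$$

For the pair $\alpha,\beta$ the quantity (5.2) equals $8$. Under the assumptions of Proposition 5.2, formula (2.1) therefore gives

$$\int_0^1(w_{\alpha\beta}+w_{\beta\alpha})\,dt\ge4-M\eta^4.\tag{5.6}$$

**Proposition 5.3 (six relations).** *Let $(i,j)$ be either $(\alpha,\beta)$ or $(\beta,\alpha)$, and let $i',j'$ be the corresponding primed elements. The following assertions hold:*

**(a)** *A strong relation expresses $i-i'$ through elements of $T(j)$.*

**(b)** *A strong relation expresses $i$ through elements of $T(j)\cup T(j')$.*

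**(c)** *A relation expresses $i$ through elements of $T(j)\cap\big(T(i)\cup T(i')\big)$.*

**Proof.** The required identities are

$$\begin{aligned}
\text{(a)}\quad&\alpha-\alpha'=(e_3,{-}{+}{+})-(-e_3,{-}{+}{-}),\\
&\beta-\beta'=(e_2,0)-(e_1,{+}{-}{+});\\[2pt]
\text{(b)}\quad&\alpha=(e_3,{-}{+}{+})+(e_3,{+}{-}{+})-(e_3,{-}{-}{+}),\\
&\beta=(e_3,0)+(-e_3,0)-(e_1,0);\\[2pt]
\text{(c)}\quad&\alpha=(e_3,0)+(-e_3,0)-(-e_3,{-}{-}{-}),\\
&\beta=(e_1,0)+2(e_1,{+}{-}{+})-2(2e_1,{+}{-}{+}).
\end{aligned}$$

In each of them the coefficients on the two sides have the same sum. In (a) and (b), the values of $\|p\|_1$ and $\|\nu\|_\infty$ balance as well.

By (5.2), every element on a right-hand side is tied to $j$, except for the middle elements in (b), which are tied to $j'$. In (c), the first element is tied to $i$ and the other two are tied to $i'$, by the cliques (i) and (ii). △

# 6 Lower Bounds on Control Rates

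**Theorem 6.1 (lower bound for arbitrary convex sets).** *There is an absolute constant $c_0>0$ with the following property. Let $n\ge3$, and let the octahedral ensemble be swept by any family of closed convex sets along absolutely continuous trajectories of length at most $S$. Then*

$$\varepsilon\ge c_0(1+S)^{-4}.$$

**Proof.** We may assume that $\varepsilon<1$. Take any $\eta\in(0,1]$ with $\varepsilon\le\eta^4$, and let $(i,j)$ be either ordering of $\alpha,\beta$. Apply Proposition 5.3(c) with $i$ and $j$ interchanged. By (5.4), the point $z_j$ is within $M\eta$ of a fixed affine combination of the points $z_\gamma$, $\gamma\in T(i)$. Hence

$$w_{ij}\le M\sum_{\gamma\in T(i)}w_{i\gamma}+M\eta\|\dot z_i\|.$$

Integrating and using (5.3) and (5.6), we get $1\le M\eta(1+S)$. It remains to let $\eta^4\downarrow\varepsilon$. △

A half-space pushes all its contact points in the same direction. This brings in the finer scale $\eta^2$ of (5.4), and the product of the two scales produces the exponent $4/3$.

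**Theorem 6.2 (lower bound for a half-space).** *There is an absolute constant $c_0>0$ with the following property. Let $n\ge3$, and let the octahedral ensemble be swept along absolutely continuous trajectories by a half-space* (1.2) *with absolutely continuous $u$. Then, whatever the offset $b$,*

$$\varepsilon\ge c_0\Big(1+\int_0^1\|\dot u(t)\|\,dt\Big)^{-4/3}.$$

**Proof.** All integrals are over $[0,1]$. Put $\ell:=1+\int\|\dot u\|$. As before, assume that $\varepsilon<1$ and take $\eta\in(0,1]$ with $\varepsilon\le\eta^4$.

*Step 1: multipliers and slacks.* Write $\dot z_\gamma=-\lambda_\gamma u$ with $\lambda_\gamma\ge0$, and define

$$s_\gamma:=\max_\delta\langle u,z_\delta\rangle-\langle u,z_\gamma\rangle\in[0,M].$$

A moving point lies on the boundary of the half-space. Thus $\lambda_\gamma s_\gamma=0$ and $w_{\gamma\delta}=\lambda_\gamma s_\delta$ a.e. Estimate (5.3) becomes

$$\int\lambda_\gamma s_\delta\le M\eta^4\quad\text{whenever }\delta\in T(\gamma).\tag{6.1}$$

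The slacks are absolutely continuous, and their total variations satisfy

$$\operatorname{var}s_\gamma\le M\ell.\tag{6.2}$$

Indeed, at almost every time each vanishing slack has derivative zero, and at least one slack $s_\delta$ vanishes. If $s_\gamma>0$ at such a time, then $\lambda_\gamma=0$ and

$$\dot s_\gamma=\dot s_\gamma-\dot s_\delta=\langle\dot u,z_\delta-z_\gamma\rangle-\lambda_\delta\le M\|\dot u\|.$$

This bounds the positive variation of the bounded function $s_\gamma$, and (6.2) follows.

*Step 2: multipliers almost satisfy the relations.* For every relation $c$ we have

$$s[c]=-\langle u,z[c]\rangle,\qquad\frac d{dt}s[c]=\lambda[c]-\langle\dot u,z[c]\rangle.\tag{6.3}$$

Let $y\colon[0,1]\to[0,Y]$ be absolutely continuous, and let $\tau>0$. The truncation of $s[c]$ to $[-\tau,\tau]$ has derivative $\mathbf 1_{\{|s[c]|<\tau\}}\frac d{dt}s[c]$ a.e. Integration by parts gives

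$$\Big|\int y\,\mathbf 1_{\{|s[c]|<\tau\}}\lambda[c]\Big|\le\tau(2Y+\operatorname{var}y)+Y\ell\max_t\|z[c]\|.\tag{6.4}$$

If $c$ is a fixed local relation, (6.1) bounds the integral over the remaining times by

$$\frac Y\tau\int|s[c]|\,|\lambda[c]|\le\frac{MY\eta^4}{\tau}.$$

For such a relation, $\|z[c]\|\le M\eta^2$ by the proof of Proposition 5.2. Consequently,

$$\Big|\int y\,\lambda[c]\Big|\le M\Big(\tau(Y+\operatorname{var}y)+Y\eta^2\ell+\frac{Y\eta^4}\tau\Big).\tag{6.5}$$

By Proposition 5.1 and linearity, (6.5) also holds for each fixed strong relation.

*Step 3: splitting a slack.* Let $(i,j)$ be either ordering of $\alpha,\beta$, and put

$$\Sigma:=\sum_{\gamma\in T(i)}s_\gamma,\qquad y_1:=\min\{s_j,s_{j'},\eta\},\qquad y_2:=\min\{s_j,\eta^2\}.$$

Use Proposition 5.3(c) and (a) with $i$ and $j$ interchanged. Together with (5.4) and (6.3), they give

$$s_j\le M\Sigma+M\eta,\qquad s_j\le s_{j'}+M\Sigma+M\eta^2.$$

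Whichever term attains the minimum in $y_1$, it follows that $s_j\le M(\Sigma+y_1+\eta^2)$. Since $s_j=y_2$ when $s_j\le\eta^2$, we conclude that

$$s_j\le M(\Sigma+y_1+y_2).\tag{6.6}$$

By (6.1) we have $\int\lambda_i\Sigma\le M\eta^4$. We estimate the other two terms in turn.

*Step 4: the term $y_1$.* By (6.1), we have $\int y_1\lambda_\gamma\le M\eta^4$ for every $\gamma\in T(j)\cup T(j')$. Apply (6.5) to the relation in Proposition 5.3(b), with $y=y_1$, $Y=\eta$, and $\tau=\eta^3$. Since $\operatorname{var}y_1\le M\ell$ by (6.2), this yields

$$\int y_1\lambda_i\le M(\eta^2+\eta^3\ell).\tag{6.7}$$

*Step 5: the term $y_2$.* Let $c$ be the relation in Proposition 5.3(c), with $c_i=1$. Every other element $\gamma$ of its support lies in $T(j)$ and so satisfies $\int y_2\lambda_\gamma\le M\eta^4$. Apply (6.4) with $y=y_2$, $Y=\eta^2$, and $\tau=\eta^3$. Using $\|z[c]\|\le M\eta$, we obtain

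$$\int y_2\,\mathbf 1_{\{|s[c]|<\eta^3\}}\lambda_i\le M\eta^3\ell.\tag{6.8}$$

At the remaining times $y_2\le\eta^2\le|s[c]|/\eta$. Hence

$$y_2\,\mathbf 1_{\{|s[c]|\ge\eta^3\}}\le M\sum_{\gamma\in\operatorname{supp}c}y^\gamma,\qquad y^\gamma:=\min\{y_2,s_\gamma/\eta\}.\tag{6.9}$$

Each $\gamma$ in this sum lies in $T(i)$ or in $T(i')$. In the first case, (6.1) gives $\int y^\gamma\lambda_i\le M\eta^3$. In the second case it gives

$$\int y^\gamma\lambda_{i'}\le M\eta^3,\qquad\int y^\gamma\lambda_\delta\le M\eta^4\quad\text{for }\delta\in T(j).$$

We then apply (6.5) to the relation in Proposition 5.3(a), with $y=y^\gamma$, $Y=\eta^2$, and $\tau=\eta^4$. Since $\operatorname{var}y^\gamma\le M\ell/\eta$, we get

$$\int y^\gamma\lambda_i\le M(\eta^2+\eta^3\ell).$$

By (6.8) and (6.9), the same bound holds for $\int y_2\lambda_i$.

Combining it with (6.6) and (6.7) shows that $\int w_{ij}\le M(\eta^2+\eta^3\ell)$ for both orderings. Now (5.6) implies

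$$1\le M(\eta^2+\eta^3\ell).$$

As $\ell\ge1$, this forces $\eta^4\ge c_0\ell^{-4/3}$. Letting $\eta^4\downarrow\varepsilon$ completes the proof. △

# 7 Consequences for Optimal Control

Throughout this section $(K,f)$ is the octahedral ensemble. The symbol $\asymp$ means that the ratio of the two sides lies between positive absolute constants.

**Theorem 7.1 (sharp exponents).** *The lower bounds* (1.4) *hold for all $n\ge3$ and $L\ge1$. Moreover,*

$$E_{\mathcal C}(L)\asymp L^{-4}\ \text{ if }n\ge11,\qquad E_{\mathcal H}(L)\asymp L^{-4/3}\ \text{ if }n\ge58.$$

**Proof.** Solutions of (1.1) for an $L$-Lipschitzian convex moving set are $L$-Lipschitzian [12]. Thus Theorem 6.1 applies to $\mathcal C_L$ with $S=L$. Theorem 6.2 applies to $\mathcal H_L$ with $\int\|\dot u\|\le L$. The upper bounds are Theorems 3.2 and 4.3 with $d=3$ and $m=54$. △

In particular, for $n\ge58$ the rate needed to reach a small error $\varepsilon$ has order $\varepsilon^{-1/4}$ for convex bodies and $\varepsilon^{-3/4}$ for a half-space.

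Consider next the Mayer cost

$$\varphi:=\sum_{x\in K}\|z_x(1)-f(x)\|^2,$$

which is smooth and strongly convex in the terminal states. The following corollary shows that the existence theorem of [5] cannot be extended to several initial states without a uniform restriction on the controls.

**Corollary 7.2 (nonexistence without a rate bound).** *For $n\ge11$, the infimum of $\varphi$ over all moving closed convex sets that generate absolutely continuous trajectories is zero and is not attained. For $n\ge58$, the same holds over all half-spaces with Lipschitzian controls.*

**Proof.** The infimum is zero by Theorem 7.1. Every absolutely continuous trajectory has finite length, so Theorem 6.1 gives $\varphi>0$ for every control. △

Finally, the hard bound can be replaced by a running cost on the control velocities, of the kind admitted in [6].

**Corollary 7.3 (sharp penalization rate).** *Let $n\ge58$ and $0<\delta\le1$. Over half-spaces* (1.2) *with $W^{1,2}$ controls,*

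$$\inf\Big\{\varphi+\delta\int_0^1\big(\|\dot u\|^2+|\dot b|^2\big)\,dt\Big\}\asymp\delta^{4/7}.$$

**Proof.** For the upper bound use Theorem 4.3 with $L=\delta^{-3/14}$. For the lower bound put $\Theta:=\int\|\dot u\|$. By Theorem 6.2 and the Cauchy–Schwarz inequality, the cost is at least

$$c_0^2(1+\Theta)^{-8/3}+\delta\Theta^2.$$

The first term gives the claim if $\Theta\le\delta^{-3/14}$, and the second gives it otherwise. △

We do not claim that the dimension requirements in the upper bounds are optimal. The worst-case exponent for polyhedra with a fixed number of faces greater than one is also left open.
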